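# A Short Proof of the Convergence of Centers in FedSoft

Claude

*Autonomous unpublished manuscript*

## Abstract

The main guarantee for **FedSoft**, the soft clustered federated learning algorithm of Ruan and Joe-Wong, bounds the expected change of a cluster risk in one round. We prove it in about a page by applying convexity to the server's average before making any estimate. This gives a sharper bound that does not depend on the number of selected clients, and the original bound follows with its exact constants. We also make explicit three conventions of the original analysis, and show that the bound is false without any one of them.

## 1 Introduction

Federated learning (FL) trains models on data that stay with the clients. In *soft clustered* FL, a client's data come from a mixture of source distributions, and the server keeps one model, or *center*, per source. Ruan and Joe-Wong (2022) proposed **FedSoft** for this setting. Their main result, Theorem 4 of their paper, says that one round lowers the expected risk of a center by a multiple of its squared gradient norm, up to an error caused by clients with no data from that cluster.

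The original proof meets two difficulties. First, *the new center is a random average*. The proof introduces the center that full participation would produce and compares it with a gradient step. It then bounds the variance of the sampled center and the resulting cross terms. Second, *the sampling weights have a random denominator* $Z$. The error term needs an upper bound on $\mathbb E[1/Z]$. The last step of the original proof uses a lower bound on $\mathbb E[Z]$, which does not give one.

We remove the first difficulty with Jensen's inequality. The risk of the new center is at most the average risk of the selected local models, so it suffices to study one client at a time. For the second, we observe that the theorem's hypothesis on the regularization weight already keeps $Z$ away from zero in every realization.

Our *contributions* are a self-contained proof with no auxiliary center and no variance calculation, and the sharper bound that it yields (Theorem 3). The original theorem is Corollary 1. Appendix A contains the entire proof. Appendix B concerns the limits of the statement and is not used in the proof.

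## 2 Related Works

The relevant analyses are of two types.

The first type concerns proximal local updates. The descent theorem for **FedProx** (Li et al. 2020) is the template for the original **FedSoft** proof. It allows non-convex risks, for which Jensen's inequality is unavailable. Yuan and Li (2022) analyze **FedProx** without its dissimilarity condition. In convex stochastic optimization, averaging separate proximal steps is called iterate averaging (Chadha, Cheng, and Duchi 2021), and passing a convex function through an average is a standard device.

The second type concerns clustered FL. Ghosh et al. (2020) bound the misclassification probability of **IFCA** when the centers are near their optima. **FedEM** (Marfoq et al. 2021) and **FedSPD** (Lin, Yağan, and Joe-Wong 2025) handle mixtures of distributions with other update rules. We know of no proof of the **FedSoft** theorem besides the original.

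We reuse several ideas and prove each in full. Lemma 1 and its argument are Theorem 2 of Ruan and Joe-Wong. The use of a client's largest cluster in Theorem 2 is also theirs. Theorem 1 applies the **FedProx** expansion to a single client. Chebyshev's association inequality takes the place of their Lemma 2. What we add is the reduction to single clients and the treatment of the denominator.

## 3 Formulation and Algorithm

**Mixture of distributions.** There are $S\ge2$ distributions $\mathcal P_s$, with risks $F_s(w)=\mathbb E_{\mathcal P_s}[l(w;x,y)]$ and minimizers $c_s^*$. For $s\neq j$ we have $0<\delta\le\|c_s^*-c_j^*\|\le\Delta$. Client $k$ has $n_k$ points, of which a fraction $u_{ks}$ come from $\mathcal P_s$. We say that $k$ *owns* cluster $s$ if $u_{ks}>0$.

**Weight estimation.** Each point is assigned to the center with the smallest loss on it. If $n_{ks}^t$ points of client $k$ are assigned to $s$, its estimate is $u_{ks}^t=\max\{n_{ks}^t/n_k,\sigma\}$, where $0<\sigma<1$. The estimates are refreshed every $\tau$ rounds.

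**Proximal local updating.** Given the centers $c_s^t$ and $\lambda>0$, client $k$ has one *sub-problem* for each cluster it owns:
$$h_{ks}(w)=F_s(w)+\frac{a_{ks}}2\|w-c_s^t\|^2,\qquad a_{ks}=\frac{\lambda u_{ks}^t}{u_{ks}}.$$
Its local model $w_k^{t+1}$ approximately minimizes
$$h_k=\sum_{s:\,u_{ks}>0}u_{ks}h_{ks}.\tag{1}$$

**Aggregation.** For cluster $s$ the server makes $K$ draws. Each draw is client $k$ with probability $n_ku_{ks}^t/Z$, where $Z=\sum_kn_ku_{ks}^t$. The center $c_s^{t+1}$ is the mean of the $K$ local models drawn.

## 4 Convergence Analysis

Fix a round $t$ and its centers, and write $g_s=\nabla F_s(c_s^t)$. We use the four assumptions of Ruan and Joe-Wong.

**Assumption 1** (Inexact local solutions). Every client satisfies $\|\nabla h_k(w_k^{t+1})\|\le\gamma_0\min_s\|g_s\|$.

**Assumption 2** (Similar sub-problems). If $k$ owns $s$ and $w_{ks}^*$ minimizes $h_{ks}$, then
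$$\sum_{j:\,u_{kj}>0}u_{kj}\|\nabla h_{kj}(w_{ks}^*)\|^2\le\beta\|g_s\|^2.$$

**Assumption 3** (Curvature). Each $F_s$ is $\mu_F$-strongly convex and $L_F$-smooth. We write $\kappa=L_F/\mu_F$.

**Assumption 4** (Centers near their optima). For some $0<\alpha_0\le\frac12$ and all $s$, $\|c_s^t-c_s^*\|\le(\frac12-\alpha_0)\delta/\sqrt\kappa$.

As in the original proof, each sub-problem in Assumption 2 uses its own center. Also as there, $\mu_\lambda$ and $L_\lambda$ are non-random constants such that every sub-problem is $\mu_\lambda$-strongly convex and $L_\lambda$-smooth. One valid choice is $\mu_F+\lambda\sigma$ and $L_F+\lambda\max_kn_k$.

The probability model is likewise the original one. Expectations are over the estimates and the draws, and different clients' estimates are independent. A point from $\mathcal P_j$ is assigned to any given $s\ne j$ with probability at most $p_\epsilon$. We put $p_\epsilon'=p_\epsilon+\sigma$.

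Our results hold for any such bound $p_\epsilon$. Its familiar form comes from the following argument of Ghosh et al. (2020). Assumptions 3 and 4 give
$$F_j(c_s^t)-F_j(c_j^t)\ge\tfrac12\mu_F\delta^2\big[(\tfrac12+\alpha_0)^2-(\tfrac12-\alpha_0)^2\big]=\mu_F\alpha_0\delta^2.$$
If each loss has variance at most $\nu^2$, Chebyshev's tail bound gives $p_\epsilon=4\nu^2/(\mu_F^2\alpha_0^2\delta^4)$ for points independent of the centers.

The constants of the original theorem are
$$\gamma=\sqrt{(\gamma_0^2+\beta)L_\lambda/\mu_\lambda},\qquad r=\frac{\gamma S+1}4\sqrt\kappa+\frac1{2\sqrt\kappa}+1,$$
$$n=\sum_kn_k,\qquad n_s=\sum_ku_{ks}n_k,\qquad m_s=\sum_{k:\,u_{ks}>0}n_k,\qquad \bar m_s=n-m_s,$$
$$\hat m_s=(1-p_\epsilon)m_s+p_\epsilon'\sum_{k:\,u_{ks}>0}\frac{n_k}{u_{ks}}.$$

We begin with three deterministic statements about one client.

**Lemma 1** (Residual of a sub-problem). *Under Assumptions 1–3, if $k$ owns $s$, then $\|\nabla h_{ks}(w_k^{t+1})\|\le\gamma\|g_s\|/\sqrt{u_{ks}}$.*

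**Theorem 1** (Gain from an owner). *Under Assumptions 1–3, if $k$ owns $s$, then*
$$u_{ks}^t\big(F_s(w_k^{t+1})-F_s(c_s^t)\big)\le-b_k\|g_s\|^2,$$
*where*
$$b_k=\frac{u_{ks}-\gamma}\lambda-\frac{(\gamma+1)L_F}{\mu_\lambda\lambda}-\frac{L_F(\gamma+1)^2}{2\mu_\lambda^2}\cdot\frac{u_{ks}^t}{u_{ks}}.$$

**Theorem 2** (Cost of any client). *Under Assumptions 1–4, if $\gamma\le1$, then for all $k$ and $s$,*
$$F_s(w_k^{t+1})-F_s(c_s^t)\le\tfrac12L_Fr^2\Delta^2.$$

Averaging the gains of the owners and the costs of the other clients gives the main result.

**Theorem 3** (Convergence of centers for every $K$). *Suppose Assumptions 1–4 hold and*
$$\rho_*:=\frac{n_s-\gamma m_s}\lambda-\frac{(\gamma+1)L_Fm_s}{\mu_\lambda\lambda}-\frac{L_F(\gamma+1)^2\hat m_s}{2\mu_\lambda^2}>0.$$
*Then for every $K\ge1$,*
$$\mathbb E[F_s(c_s^{t+1})]-F_s(c_s^t)\le-\frac{\rho_*\|g_s\|^2}{(1-p_\epsilon)n_s+p_\epsilon'n}+\frac{L_F+2(S-1)p_\epsilon\mu_\lambda}{2n_s}\,p_\epsilon'\bar m_sr^2\Delta^2.$$

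**Corollary 1** (Theorem 4 of Ruan and Joe-Wong). *Suppose Assumptions 1–4 hold, and define*
$$\rho=\rho_*-\frac{p_\epsilon'\bar m_s}{2\mu_\lambda}-\frac{4L_F(\gamma+1)^2\hat m_s}{\mu_\lambda^2\sqrt K}-\frac{(\gamma+1)^2\hat m_s+(1-p_\epsilon)n_s+p_\epsilon'n}{\mu_\lambda\sqrt{2K}},$$
$$R=\frac12(\mu_\lambda+L_F)\bar m_sr^2+\frac{(4L_F+\mu_\lambda)\bar m_sr^2}{\sqrt K}.$$
*If $\rho>0$ and the last denominator below is positive, then*
$$\mathbb E[F_s(c_s^{t+1})]-F_s(c_s^t)\le-\frac{\rho\|g_s\|^2}{(1-p_\epsilon)n_s+p_\epsilon'n}+\frac{p_\epsilon'R\Delta^2}{(1-p_\epsilon)n_s-p_\epsilon'(S-2)n}.\tag{2}$$

Our statement spells out three conventions on which the original proof relies.

1. *The last denominator in (2) is positive.* The original statement leaves this implicit.
2. *Assumption 4 holds in the round considered.* It is printed for round $0$, but the proof of their Theorem 3 uses it in round $t$. Their Appendix B and Lin, Yağan, and Joe-Wong (2025) state it for all rounds.
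3. *Assumption 1 refers to (1).* This is their Equation (7), on which their analysis is built. They identify it with their Equation (4), which also contains proximal terms for clusters that the client does not own.

These conventions cannot be avoided: Appendix B gives a counterexample to (2) when any one of them is dropped.

## 5 Conclusion

The guarantee for the centers of **FedSoft** follows from two bounds on a single local model and one application of convexity to their average. All terms involving $K$ in the original bound can be deleted, and the draws need not be independent. The hypotheses remain restrictive, since they force each client to own only one cluster (Appendix B.4). A guarantee for clients with mixed data therefore needs different hypotheses.

## Appendix A. Proof of Theorems

For a $\mu$-strongly convex, $L$-smooth function $f$, we use the textbook inequalities
$$\mu\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|,\qquad \frac{\|\nabla f(x)\|^2}{2L}\le f(x)-\min f\le\frac{\|\nabla f(x)\|^2}{2\mu},$$
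and $f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac L2\|d\|^2$. In A.1–A.3 we write $w=w_k^{t+1}$.

### A.1 Proof of Lemma 1

The weights in (1) sum to one, so $h_k$ is $\mu_\lambda$-strongly convex. With $j$ ranging over the clusters that $k$ owns,
$$\begin{aligned}\frac{u_{ks}\|\nabla h_{ks}(w)\|^2}{2L_\lambda}&\le\sum_ju_{kj}\big(h_{kj}(w)-\min h_{kj}\big)\\&=\big[h_k(w)-h_k(w_{ks}^*)\big]+\sum_ju_{kj}\big(h_{kj}(w_{ks}^*)-\min h_{kj}\big)\le\frac{(\gamma_0^2+\beta)\|g_s\|^2}{2\mu_\lambda}.\end{aligned}$$
The last step uses Assumption 1 for the bracket and Assumption 2 for the sum. ∎

### A.2 Proof of Theorem 1

Put $u=u_{ks}$, $a=a_{ks}$, $d=w-c_s^t$ and $e=\nabla h_{ks}(w)$. Since $\nabla h_{ks}(c_s^t)=g_s$, Lemma 1 gives
$$\|e\|\le\frac{\gamma\|g_s\|}{\sqrt u},\qquad\|d\|\le\frac{\|e-g_s\|}{\mu_\lambda}\le\frac{(\gamma+1)\|g_s\|}{\mu_\lambda\sqrt u}.$$
We have $ad=-g_s+e+(g_s-\nabla F_s(w))$, so smoothness gives
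$$a\big(F_s(w)-F_s(c_s^t)\big)\le-\|g_s\|^2+\|g_s\|\,\|e\|+L_F\|g_s\|\,\|d\|+\frac{aL_F}2\|d\|^2.$$
Insert the two bounds, multiply by $u/\lambda$, and use $au/\lambda=u_{ks}^t$ and $\sqrt u\le1$. ∎

### A.3 Proof of Theorem 2

Choose $j$ with $u_{kj}\ge1/S$. Lemma 1 gives $\|\nabla h_{kj}(w)\|\le\gamma\sqrt S\,L_F\|c_j^t-c_j^*\|$. The function $h_{kj}$ is $(\mu_F+a_{kj})$-strongly convex, and its gradient at $c_j^*$ is $a_{kj}(c_j^*-c_j^t)$. By Assumption 4,
$$\|w-c_j^*\|\le\frac{\|\nabla h_{kj}(w)\|+a_{kj}\|c_j^t-c_j^*\|}{\mu_F+a_{kj}}\le(\gamma\sqrt S\,\kappa+1)\frac\Delta{2\sqrt\kappa}\le(r-1)\Delta,$$
where the last step uses $2\gamma\sqrt S\le\gamma^2S+1\le\gamma S+1$. Hence $\|w-c_s^*\|\le r\Delta$, and $F_s(w)-F_s(c_s^t)\le F_s(w)-F_s(c_s^*)\le\frac12L_Fr^2\Delta^2$. ∎

### A.4 Proof of Theorem 3

Let $I$ be the set of owners of $s$. Split $Z=Y+X$, where $Y=\sum_{k\in I}n_ku_{ks}^t$. Counting the points that can be assigned to $s$ gives
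$$\mathbb E[u_{ks}^t]\le u_{ks}+p_\epsilon(1-u_{ks})+\sigma=(1-p_\epsilon)u_{ks}+p_\epsilon'.$$
Summing over clients,
$$\mathbb E[Z]\le(1-p_\epsilon)n_s+p_\epsilon'n,\qquad\mathbb E[X]\le p_\epsilon'\bar m_s,\qquad\sum_{k\in I}n_k\mathbb E[b_k]\ge\rho_*.\tag{3}$$

**A floor for the denominator.** Since $\hat m_s\ge m_s\ge n_s$, the hypothesis $\rho_*>0$ implies $n_s>0$ and
$$\frac{1-\gamma}\lambda>\frac{L_F}{\mu_\lambda\lambda}+\frac{L_F}{2\mu_\lambda^2}.\tag{4}$$
Thus $\gamma<1$ and $\mu_\lambda-L_F>\lambda L_F/(2\mu_\lambda)$. For $k\in I$, the function $h_{ks}$ is both $\mu_\lambda$-strongly convex and $(L_F+a_{ks})$-smooth, so $a_{ks}\ge\mu_\lambda-L_F$. It follows that $u_{ks}^t\ge u_{ks}L_F/(2\mu_\lambda)$, and so $Y\ge n_sL_F/(2\mu_\lambda)$ in every realization.

**Averaging.** By convexity, $F_s(c_s^{t+1})$ is at most the mean of $F_s$ over the $K$ models drawn. Apply Theorem 1 to the draws in $I$ and Theorem 2 to the others:
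$$\mathbb E[F_s(c_s^{t+1})]-F_s(c_s^t)\le-\|g_s\|^2\sum_{k\in I}n_k\,\mathbb E\Big[\frac{b_k}Z\Big]+\frac{L_Fr^2\Delta^2}2\,\mathbb E\Big[\frac XZ\Big].\tag{5}$$

**The gain.** With the other clients' estimates fixed, $b_k$ and $1/Z$ both decrease in $u_{ks}^t$. Two decreasing functions $f,g$ of a variable $U$ have nonnegative covariance, because $(f(U)-f(U'))(g(U)-g(U'))\ge0$ for an independent copy $U'$ (Chebyshev's association inequality). By independence across clients, (3) and Jensen's inequality,
$$\sum_{k\in I}n_k\,\mathbb E\Big[\frac{b_k}Z\Big]\ge\mathbb E\Big[\frac1Z\Big]\sum_{k\in I}n_k\mathbb E[b_k]\ge\frac{\rho_*}{(1-p_\epsilon)n_s+p_\epsilon'n}.$$

**The cost.** Let $M$ count the points from $\mathcal P_s$ assigned to other clusters. Then $n_s\le Y+M$ and $\mathbb E[M]\le(S-1)p_\epsilon n_s$. The variables $X$ and $Y$ are independent, so (3) and the floor on $Y$ give
$$\mathbb E\Big[\frac XZ\Big]\le\mathbb E[X]\,\mathbb E\Big[\frac1Y\Big]\le\frac{p_\epsilon'\bar m_s}{n_s}\,\mathbb E\Big[1+\frac MY\Big]\le\frac{p_\epsilon'\bar m_s}{n_s}\Big(1+\frac{2(S-1)p_\epsilon\mu_\lambda}{L_F}\Big).$$
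Substituting the last two displays into (5) proves the theorem. ∎

### A.5 Proof of Corollary 1

We have $\rho_*\ge\rho>0$, so Theorem 3 applies and its first term is at most that of (2). Put $\eta=(S-1)p_\epsilon$, and let $B$ be the last denominator in (2). Then $0<B\le(1-\eta)n_s$. Since $\eta(1-\eta)\le\frac14$,
$$\frac{(L_F+2\eta\mu_\lambda)\,\bar m_sr^2}{2n_s}\le\frac{(L_F+\mu_\lambda/2)\,\bar m_sr^2}{2(1-\eta)n_s}\le\frac RB.\qquad∎$$

## Appendix B. The Impact of the Hypotheses on the Convergence

In B.1–B.3, each client has one data point and each $\mathcal P_s$ is a point mass. Assignments made under Assumption 4 are then correct, so $p_\epsilon=0$. A client's estimate is $1$ for its own cluster and $\sigma$ for the others. Assumption 2 holds for every $\beta>0$, and we take $\mu_\lambda=\lambda+\mu_F$ and $L_\lambda=\lambda+L_F$. The draws are independent.

### B.1 A negative denominator

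Take four equally large clusters with $F_s(w)=\frac12(w-s)^2$ and $c_s^t=s$. Let $\sigma=\frac14$ and $\gamma_0=0$. As $\lambda,K\to\infty$ and $\beta\to0$, we have $\lambda\rho/n_s\to\frac58$. The last denominator in (2) equals $-n_s$, so the right side is negative. The left side is nonnegative, because $c_s^t$ minimizes $F_s$.

### B.2 Assumption 4 in round 0 only

Take two equally large clusters with
$$F_1(x,y)=\tfrac12\big(x^2+\mu(y-1)^2\big),\qquad F_2(x,y)=F_1(y,x),\qquad\mu=10^{-5}.$$
Let $\sigma=0.01$ and $\gamma_0=0.95$. Then $\rho>0$ for small $\beta$, large $\lambda$ and large even $K$. Start the centers at their optima, and let $\tau$ exceed the number of rounds considered. The following history has positive probability.

In a first phase, each center draws half of its clients from each cluster. After one round both centers equal $(\frac12,\frac12)$. Whenever both equal $(z,z)$ with $z\ge\frac12$, let the clients of cluster 1 return $(z-\frac z{4\lambda},\,z+\frac z{2\lambda})$, and let the others return its mirror image. Assumption 1 holds, because the residual has norm at most $z\sqrt{(3/4)^2+(1/2+2\mu)^2}<0.95z$ while $\|g_1\|=\|g_2\|\ge z$. Each such round multiplies $z$ by $1+\frac1{8\lambda}$, so $z$ becomes as large as we wish.

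From then on all solutions are exact. For $T$ rounds, each center draws only from its own cluster. Put $a=\frac\lambda{\lambda+1}$ and $b=\frac\lambda{\lambda+\mu}$, so that $a<b$. We reach $c_1^t=(za^T,\,1+(z-1)b^T)$, and $c_2^t$ is its mirror image.

In the next round, every local model has a positive first coordinate. For cluster 2 this coordinate is at least $zb^{T+1}$, and each draw for center 1 comes from cluster 2 with probability $1/101$. Therefore
$$\mathbb E[F_1(c_1^{t+1})]-F_1(c_1^t)\ge\frac{z^2b^{2T}}2\Big(\frac{b^2}{101^2}-\mu-(a/b)^{2T}\Big).$$
Fix $T$ so that the bracket is positive, and let $z$ grow. The left side of (2) is unbounded, while the right side is bounded above.

### B.3 Proximal terms for clusters that are not owned

Suppose the clients exactly minimize $\sum_su_{ks}F_s(w)+\frac\lambda2\sum_{s=1}^Su_{ks}^t\|w-c_s^t\|^2$ in place of (1), and set $\gamma_0=0$. Take $F_1(w)=\frac12w^2$ and $F_2(w)=\frac12(w-1)^2$. For a large integer $\lambda$, give cluster 1 exactly $\lambda^2$ clients and cluster 2 one client. Set
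$$K=\lambda,\qquad\sigma=\beta=\lambda^{-2},\qquad c_1^t=2/\lambda,\qquad c_2^t=1.$$
As $\lambda\to\infty$ we have $r\to\frac74$. Also $\rho\sim\lambda$ for cluster 1 and $\rho\sim\frac1{2\lambda}$ for cluster 2, so both are positive.

The clients of cluster 1 return
$$\frac{2\lambda+1}{\lambda^2+\lambda+1}=\frac2\lambda-\frac{1+o(1)}{\lambda^2},$$
and the remaining client returns a larger number. For $s=1$, the left side of (2) is therefore at least $(-2+o(1))\lambda^{-3}$. The right side equals $(-4+\frac{49}{32}+o(1))\lambda^{-3}$, which is smaller.

### B.4 Clients with mixed data

Yuan and Li (2022) note that the dissimilarity condition of **FedProx** forces the local objectives to share stationary points. The present hypotheses are restrictive in a similar way. Since $\rho\le\rho_*$, the following also applies to the original theorem.

**Proposition 1.** *If Assumptions 2–4 hold and $\rho_*>0$ for some cluster, then every client owns exactly one cluster.*

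*Proof.* By (4), $\gamma<1$ and $\mu_\lambda>L_F$. Suppose $k$ owns several clusters, and choose $i$ with $0<u_{ki}\le\frac12$. Put $\varepsilon=\delta/(2\sqrt\kappa)$ and $\theta=\mu_\lambda/L_\lambda\le1$.

For each owned cluster $j$, let $q_j\in[\mu_\lambda,L_\lambda]$ be the largest strong convexity modulus of $h_{kj}$. Then $q_j\ge a_{kj}+\mu_F$ and $\|\nabla h_{kj}(c_j^*)\|\le a_{kj}\varepsilon$, so $\|w_{kj}^*-c_j^*\|\le(1-\mu_F/q_j)\varepsilon$. For $j\ne i$ this gives
$$\begin{aligned}\|\nabla h_{kj}(w_{ki}^*)\|\ge q_j\|w_{ki}^*-w_{kj}^*\|&\ge q_j(\delta-2\varepsilon)+\mu_F\varepsilon(1+q_j/q_i)\\&\ge(1+\theta)L_F\varepsilon\,(\sqrt\kappa-1+1/\kappa)\ge\tfrac34(1+\theta)L_F\varepsilon.\end{aligned}$$
The last step uses $x^{-1}-1+x^2\ge1-x+x^2\ge\frac34$ at $x=1/\sqrt\kappa$.

The clusters $j\ne i$ have total weight at least $\frac12$, and $\|g_i\|\le L_F\varepsilon$. Assumption 2 now forces $\beta\ge\frac9{32}(1+\theta)^2\ge\frac98\theta$. Hence $\gamma^2\ge\beta/\theta>1$, a contradiction. ∎
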